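\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hn}[1]{\lVert #1\rVert_{\mathscr H}}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\begin{document}
\title{The Critical Reflection Gain for Robust Mean-Square Stabilization of Markov-Jumping Hyperbolic PDEs with Input Delay Below One Round Trip}
\author{Claude}
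\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much reflection at the actuated boundary is compatible with robust stabilization of $2\times2$ linear hyperbolic PDEs that have Markov-jumping parameters and a known input delay. Without this reflection, Zhang, Cao, Yu and Liu proved that all sufficiently small jumps are tolerated. Without the delay, the same is known for every reflection. We show that the two results cannot be merged. We consider a homogeneous irreducible chain whose modes have pairwise distinct speeds, and we allow every causal controller that observes the state and the mode. If the delay is shorter than the round-trip time, mean-square exponential stabilization, with constants uniform over all small jump sizes, is possible if and only if the product of the two reflection coefficients has modulus below a number $g_c\in(1,\infty)$. This number is independent of the in-domain couplings, gives the best decay rate, and has a closed form in a symmetric two-mode case. For longer delays we obtain a sufficient and a necessary bound on the gain, both above one. Beyond an explicit gain, stabilization fails even for a single fixed plant.
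\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ystems} of hyperbolic partial differential equations (PDEs) describe waves in channels, pipelines and road traffic, and these waves are typically reflected at both ends of the domain~\cite{BC}. For a known $2\times2$ plant, backstepping cancels the reflection at the actuated end and reaches the origin in finite time~\cite{VKC,CVKB}. A known input delay can be compensated by prediction~\cite{KS}.

When the coefficients follow a Markov chain, a nominal design still works if the modes stay near the nominal plant. For undelayed inputs this was shown in~\cite{APK,ZAY}, and~\cite{ZAY} places no bound on the reflections. Zhang, Cao, Yu and Liu~\cite{ZCYL} then treated an arbitrary known input delay. They obtained pathwise and mean-square exponential stability, with constants that are uniform over all small mismatches. Their plant has no reflection at the actuated end. Since the delay alone and the small jumps alone are harmless at every reflection gain, it is natural to ask how far their theorem extends when this reflection is restored.

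The closest negative results are deterministic. Small unknown delays can destabilize time-invariant feedback~\cite{LRW}. For $2\times2$ systems they do so when the product of the reflections exceeds one in modulus~\cite{AAMD}. Errors in the speeds have a similar effect~\cite{BCH}, and the recent filtered design of~\cite{MBA} needs this gain to be below one. In our setting the delay is known and the current speeds are measured, so these results do not apply, and the threshold turns out to be different. In finite dimensions, stabilizability limits caused by random coefficients go back to the uncertainty threshold principle~\cite{AKG}. See~\cite{RS} for random actuator gains and~\cite{HLZ} for a Riccati criterion for jump systems with input delay. For one transport equation with a random, time-independent velocity, the optimal tracking input averages over the arrival time~\cite{GS}.

\textbf{Contributions}. Let $g$ be the product of the nominal reflection coefficients, $T$ the round-trip time, $D$ the delay and $\eps$ the size of the jumps. The first two results assume a homogeneous irreducible chain with pairwise distinct speeds, and controllers that may use the mode history and the rates. ``Robust'' means that the stability constants are uniform for small $\eps$.
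\begin{enumerate}
\item For $D<T$, robust mean-square stabilization is possible exactly when $|g|<g_c$, and the supremum of the rates is then $(2/T)\ln(g_c/|g|)$ (Theorem~\ref{thm:main}). Here $1<g_c<\infty$. For two modes that switch at rate $\tau$ and change both speeds in the same proportion, with $q=\tau D$,
\[
g_c^{-2}=1-\e^{-2q}\min_{x>0}\Big(1+q\frac{\sin2x}{x}+2q^2\frac{\sin^2x}{x^2}\Big).
\]
\item For every $D>0$, some gains above one are robustly stabilizable in mean square (Theorem~\ref{thm:suff}). The pathwise conclusion of~\cite{ZCYL} extends exactly to $|g|<1$.
\item For a fixed plant with distinct speeds and jumps of any size, we give an explicit gain above which no causal controller stabilizes, whatever the constants (Theorem~\ref{thm:fixed}).
\end{enumerate}
The mechanism is as follows. A command is issued $D$ time units before the wave that it should cancel arrives. A jump in between shifts the arrival by $O(\eps)$, which is a phase error of order one at wavelengths of order $\eps$. Making $\eps$ smaller only moves the difficulty to shorter waves.

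Section~\ref{sec:problem} states the problem and defines $g_c$. Section~\ref{sec:target} reduces the plant to a transport loop. Section~\ref{sec:lyap} constructs the controller and its Lyapunov functional, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:example} evaluates the thresholds, and Section~\ref{sec:conclusion} concludes.

\section{Problem statement}\label{sec:problem}
For $x\in[0,1]$ and $t\ge0$, consider
\begin{equation}\label{eq:plant}
\begin{aligned}
\partial_tu+\lambda(t)\partial_xu&=\sigma^+(t)v, & u(0,t)&=\phi(t)v(0,t),\\
\partial_tv-\mu(t)\partial_xv&=\sigma^-(t)u, & v(1,t)&=\varrho(t)u(1,t)+U(t-D),
\end{aligned}
\end{equation}
with $D>0$ and positive speeds. The plant of~\cite{ZCYL} is the case $\varrho\equiv0$. The coefficients equal $\delta_j=(\lambda_j,\mu_j,\sigma_j^+,\sigma_j^-,\phi_j,\varrho_j)$ when $\theta(t)=j$, where $\theta$ is a right-continuous Markov chain on $\{1,\dots,r\}$, $r\ge2$. The total rate of leaving each mode lies in $[\tau_*,\tau^*]$, with $\tau_*>0$. We write $\F_t$ for the history of $\theta$, and $\E_j$ for expectation given $\theta(0)=j$.

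Let $w=(u,v)$, and let $I(t)=U(t-D)$ be the applied input. The full state $W(t)$ consists of $w(\cdot,t)$ and the content of the delay line, with
\[
\norm{W(t)}^2=\norm{w(\cdot,t)}_{L^2}^2+D^{-1}\norm{I}^2_{L^2(t,t+D)}.
\]
In particular, $I|_{[0,D]}$ is part of the initial state $W^0$. A control $U$ is \emph{admissible} if it is $(\F_t)$-progressive with locally square-integrable paths. It may depend in any way on $W^0$ and on the model. This includes all causal feedback laws, whether nonlinear, time-varying or mode-dependent.

\begin{definition}
The plant is \emph{mean-square stabilizable} with constants $M,\kappa>0$ if, for every $W^0$ and $j$, some admissible control gives
\[
\E_j\norm{W(t)}^2\le M\e^{-\kappa t}\norm{W^0}^2,\qquad t\ge0 .
\]
It is \emph{pathwise stabilizable} if this holds almost surely without the expectation. A family of plants indexed by $\eps$ is \emph{robustly} stabilizable with rate $\kappa$, in either sense, if the same $M$ and $\kappa$ serve for all sufficiently small $\eps>0$.
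\end{definition}

The conclusion of~\cite[Theorem~1]{ZCYL} is robust in this sense. The following assumption is in force everywhere except in Lemma~\ref{lem:jump} and Theorem~\ref{thm:fixed}.

\begin{assumption}\label{ass}
The chain is homogeneous and irreducible, with generator $Q$. The modes are $\delta_j=\delta_0+\eps d_j$ for fixed vectors $d_j$, where $\lambda_0,\mu_0>0$ and $\phi_0\ne0$. Writing $\lambda_j=\lambda_0(1+\eps a_j)$ and $\mu_j=\mu_0(1+\eps b_j)$, the $a_j$ are pairwise distinct, and so are the $b_j$.
\end{assumption}

Put
\[
g=\phi_0\varrho_0,\qquad T=\frac1{\lambda_0}+\frac1{\mu_0},\qquad m=\lfloor D/T\rfloor+1,\qquad L=mT>D .
\]
If $D<T$, then $m=1$ and $L=T$. Let $c_j(\cdot)$ be the $T$-periodic function equal to $b_j$ on $[0,1/\mu_0)$ and to $a_j$ on $[1/\mu_0,T)$. The random variable
\begin{equation}\label{eq:X}
X=\int_0^D\big[c_{\theta(s)}(s-D)-c_{\theta(0)}(s-D)\big]\dd s
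\end{equation}
is, to first order and in units of $\eps$, the error made in predicting an arrival $D$ time units ahead. For $\omega\in\mathbb R$ and $p\in[0,\infty)^r$, define
\begin{equation}\label{eq:ric}
\Rc_\omega(p)_j=\min_{z\in\mathbb C}\E_j\big[p_{\theta(L)}|\e^{\ii\omega X}-z|^2\big].
\end{equation}
For $p\neq0$ the minimizer is $z=\E_j[p_{\theta(L)}\e^{\ii\omega X}]/\E_j[p_{\theta(L)}]$, and $|z|\le1$. The map $\Rc_\omega=\Rc_{-\omega}$ is order preserving, positively homogeneous and $4$-Lipschitz in the maximum norm. With $\one=(1,\dots,1)$, the sequence $\Lambda_N=\sup_\omega|\Rc_\omega^N\one|_\infty$ is therefore submultiplicative. We set
\begin{equation}\label{eq:gc}
\Lambda=\lim_{N\to\infty}\Lambda_N^{1/N},\qquad g_c=\Lambda^{-1/(2m)} .
\end{equation}

If no jump occurs in $(0,D)$, then $X=0$. Otherwise $X$ is piecewise affine in the first jump time with nonzero slopes, so this part of its law has a density. By the Riemann--Lebesgue lemma,
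\begin{equation}\label{eq:RL}
\lim_{|\omega|\to\infty}\E_j[p_{\theta(L)}\e^{\ii\omega X}]=\E_j[p_{\theta(L)};\ \text{no jump in }(0,D)].
\end{equation}

\begin{proposition}\label{prop:bounds}
We have $1-\e^{-\tau_*D}\le\Lambda<1$. In particular, $1<g_c<\infty$.
\end{proposition}
\begin{proof}
By~\eqref{eq:RL}, $\Rc_\omega$ tends as $\omega\to\infty$ to a map satisfying
\[
\Rc_\infty(p)_j\ge\E_j[p_{\theta(L)};\text{ a jump in }(0,D)]\ge(1-\e^{-\tau_*D})\min_lp_l .
\]
Iterating gives the lower bound.

Let $\chi_j=\E_j\e^{\ii\omega X}$, so that $(\Rc_\omega\one)_j=1-|\chi_j|^2$. By the Feynman--Kac formula, $|\chi_j|=|f_j(0)|$, where
\[
-f'(s)=\big(Q+\ii\omega\operatorname{diag}(c_j(s-D))\big)f(s),\qquad f(D)=\one .
\]
The imaginary diagonal term does not change $|f_j|$, so $|f|_\infty$ grows at rate at most $2\tau^*$. Hence $\max_j|\chi_j|\ge\e^{-2\tau^*D}$. Taking $z=0$ in~\eqref{eq:ric} gives $\Rc_\omega p\le\e^{LQ}p$. Therefore $\Lambda_2\le1-\e^{-4\tau^*D}\min_{j,l}(\e^{LQ})_{jl}$, which is below one by irreducibility.
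\end{proof}

\begin{proposition}\label{prop:two}
Let $r=2$, let both transition rates equal $\tau$, and put $q=\tau D$. Suppose that $a_1-a_2=b_1-b_2$ or that $D\le1/\lambda_0$. Then
\begin{equation}\label{eq:two}
\Lambda=1-\e^{-2q}\min_{x>0}\Big(1+q\frac{\sin2x}{x}+2q^2\frac{\sin^2x}{x^2}\Big)>1-\e^{-2q}.
\end{equation}
\end{proposition}
\begin{proof}
Here $X$ is $\pm(a_1-a_2)$ times the time spent away from the initial mode. Thus $|\chi_1|=|\chi_2|$, $\Rc_\omega\one=(1-|\chi_1|^2)\one$ and $\Lambda=1-\inf_\omega|\chi_1|^2$. Up to a phase, $\chi_1$ is the characteristic function of the telegraph process~\cite{Kac}. With $k=\omega D(a_1-a_2)/2$,
\[
|\chi_1|=\e^{-q}|(\e^{B}\one)_1|,\qquad B=\begin{pmatrix}\ii k&q\\ q&-\ii k\end{pmatrix},\qquad B^2=(q^2-k^2)\,\mathrm{Id}.
\]
For $|k|>q$ put $x=\sqrt{k^2-q^2}$. Then $(\e^B\one)_1=\cos x+(q+\ii k)\sin x/x$, whose squared modulus is the bracket in~\eqref{eq:two}. For $|k|\le q$ the sines become hyperbolic sines, and the bracket is at least one. For $x$ slightly below $\pi$ it is less than one.
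\end{proof}

\section{Stochastic target system}\label{sec:target}
Constants $C$ and $O(\cdot)$ do not depend on the sample path or on small $\eps$. Solutions are obtained by concatenation between jumps. Consider any system with the transport part and reflections of~\eqref{eq:plant}, bounded lower-order terms and boundary functionals, a distributed source $F$, and boundary inputs $f$. On a horizon $[0,H]$,
\begin{equation}\label{eq:energy}
\sup_{t\le H}\norm{w(\cdot,t)}+\norm{w(0,\cdot)}+\norm{w(1,\cdot)}\le C_H\big(\norm{w^0}+\norm F+\norm f\big),
\end{equation}
where all norms are $L^2$ norms. To see this, differentiate $\int_0^1(\e^{Ax}u^2+\e^{A(1-x)}v^2)\dd x$ with $A$ large and apply Gronwall's inequality.

We use the nominal backstepping transformation $\gamma=(\alpha,\beta)=w-\int_0^x\mathbf K(x,\xi)w(\xi)\dd\xi$. For $\phi_0\ne0$ its kernel is $C^1$, it is boundedly invertible on $L^2$, and it removes the nominal in-domain couplings~\cite{VKC,CVKB}. Applied to~\eqref{eq:plant}, it gives
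\begin{equation}\label{eq:target}
\begin{aligned}
\partial_t\alpha+\lambda(t)\partial_x\alpha&=F_1, & \alpha(0,t)&=\phi_0\beta(0,t)+(\phi(t)-\phi_0)v(0,t),\\
\partial_t\beta-\mu(t)\partial_x\beta&=F_2, & \beta(1,t)&=\varrho_0\alpha(1,t)+(\varrho(t)-\varrho_0)u(1,t)+\langle\mathbf n,\gamma(t)\rangle+I(t),
\end{aligned}
\end{equation}
where $\norm{F_1(t)}+\norm{F_2(t)}\le C\eps(\norm{w(t)}+|v(0,t)|)$ by~\cite[(21), (22) and Lemma~4]{ZAY}. The fixed element $\mathbf n\in L^2(0,1)^2$ collects the integral terms of the transformation at $x=1$.

We compare~\eqref{eq:target} with the \emph{loop}
\begin{equation}\label{eq:loop}
\begin{aligned}
\partial_t\tilde\alpha+\lambda(t)\partial_x\tilde\alpha&=0, & \tilde\alpha(0,t)&=\phi_0\tilde\beta(0,t),\\
\partial_t\tilde\beta-\mu(t)\partial_x\tilde\beta&=0, & \tilde\beta(1,t)&=\varrho_0\tilde\alpha(1,t)+J(t),
\end{aligned}
\end{equation}
with state $\tilde\gamma=(\tilde\alpha,\tilde\beta)$, the same initial state $\gamma^0$, and a new input $J$.

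Measure distance along a reflected characteristic by nominal travel time. The characteristic that leaves $x=1$ at time $s$ then has position $\psi(t;s)$, where
\[
\partial_t\psi=1+\eps c_{\theta(t)}(\psi),\qquad\psi(s;s)=0 .
\]
For $t<0$ we use the nominal speeds. Let $R(s)$ be the time at which $\psi=T$, so that the iterate $R^n(s)$ is the $n$th return to $x=1$.

Differentiating travel-time identities such as $\int_s^{t}\mu=1$ shows that $-\partial_s\psi$ and the derivatives of passage times are products of speed ratios, with boundedly many factors per reflection. Over bounded time spans they thus equal $1+O(\eps)$, however many jumps occur. We call a Lipschitz map with derivative $1+O(\eps)$ a \emph{near-translation}. Since $\psi(t;0)=t+O(\eps)$, the values $c_j(\psi(t;0))$ and $c_j(t)$ differ only on a set of measure $O(\eps)$. Hence, for fixed $n$,
\begin{equation}\label{eq:Rn}
R^n(0)=nT-\eps X_n+O(\eps^2),\qquad X_n=\int_0^{nT}c_{\theta(s)}(s)\,\dd s .
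\end{equation}

Let $y(t)=\tilde\beta(1,t)$. Encode $\gamma^0$ as the values of $y$ on $[-T,0)$, through $\beta^0(x)=y(-(1-x)/\mu_0)$ and $\alpha^0(x)=\phi_0y(-1/\mu_0-x/\lambda_0)$. Then~\eqref{eq:loop} becomes
\begin{equation}\label{eq:y}
y(t)=g\,y(R^{-1}t)+J(t),\qquad t\ge0,
\end{equation}
and $\norm{\tilde\gamma(t)}$ is uniformly equivalent to $\norm y_{L^2(R^{-1}t,\,t)}$.

\begin{lemma}\label{lem:red}
Let $\bar\gamma$ solve~\eqref{eq:loop} with $\eps=0$ and the same $\gamma^0$ and $J$. Set
\begin{equation}\label{eq:IJ}
I(t)=J(t)-\langle\mathbf n,\bar\gamma(t)\rangle .
\end{equation}
For fixed $\gamma^0$, the map $J\mapsto I$ is a bijection that does not involve $\theta$ or $\eps$ and is causal in both directions. It therefore preserves admissibility. For each $H$, the quantities $\norm{\gamma^0}+\norm I_{L^2(0,H)}$ and $\norm{\gamma^0}+\norm J_{L^2(0,H)}$ are equivalent. Moreover,
\[
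\sup_{t\le H}\norm{\gamma(t)-\tilde\gamma(t)}\le o(1)\big(\norm{\gamma^0}+\norm J_{L^2(0,H)}\big)\quad\text{as }\eps\to0,
\]
uniformly over data and sample paths.
\end{lemma}
\begin{proof}
Given $I$, the function $\bar\gamma$ solves~\eqref{eq:target} with $\eps=0$. This gives the causal inverse, and~\eqref{eq:energy} gives the equivalence.

The difference $\gamma-\tilde\gamma$ starts from zero and solves a system with boundary functional $\langle\mathbf n,\cdot\rangle$. It is driven by $\langle\mathbf n,\tilde\gamma-\bar\gamma\rangle$ and by the mismatch terms in~\eqref{eq:target}. By~\eqref{eq:energy}, the mismatch terms are $O(\eps)$ times the data. For the remaining term, extend $J$ by $y$ on $[-T,0)$. Following characteristics,
\[
\langle\mathbf n,\tilde\gamma(t)\rangle=\int_{-T}^tJ(s)\,k(\psi(t;s))\,|\partial_s\psi(t;s)|\,\dd s,
\]
where $k\in L^2_{\rm loc}[0,\infty)$ is fixed and $k(\psi+T)=gk(\psi)$. For $\bar\gamma$ the kernel is $k(t-s)$. We have $\psi=t-s+O(\eps)$ and $|\partial_s\psi|=1+O(\eps)$. Approximating $k$ in $L^2$ by continuous functions shows that the two kernels differ by $o(1)$ in $L^2(-T,t)$, uniformly in $t\le H$ and in the path. It remains to apply~\eqref{eq:energy} to $\gamma-\tilde\gamma$.
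\end{proof}

The next lemma says that one jump makes an arrival time unpredictable. Take the characteristic that hits $x=1$ at time $t+D$. Let $Z_t$ be the time that it would need to travel from its position at time $t$ to that hit, if the mode stayed equal to $\theta(t)$. Let $\mathcal J_t$ be the event that $\theta$ jumps in $(t,t+D)$. Outside $\mathcal J_t$ we have $Z_t=D$.

\begin{lemma}\label{lem:jump}
For any plant~\eqref{eq:plant}, suppose that $\varsigma=\min_{j\ne l}\min\{|1-\lambda_l/\lambda_j|,|1-\mu_l/\mu_j|\}>0$. Then, for all $z\in\mathbb R$ and $h>0$,
\begin{equation}\label{eq:anti}
\PP(\mathcal J_t,\ |Z_t-z|\le h\mid\F_t)\le Ch/\varsigma .
\end{equation}
If the chain is homogeneous, then also, for $L\ge D$ and $k\ne0$,
\begin{equation}\label{eq:osc}
\big|\E_j[\e^{\ii kZ_0};\ \mathcal J_0,\ \theta(L)=l]\big|\le C/(\varsigma|k|).
\end{equation}
The constant $C$ depends only on $D$, $r$, $\tau^*$ and an upper bound for the speeds.
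\end{lemma}
\begin{proof}
Fix the number $n\ge1$ of jumps in $(t,t+D)$, the successive modes $j_0,\dots,j_n$, and all jump times except the first one, $t_1$. Traced backward from $(1,t+D)$ down to time $t_1$, the characteristic follows a curve that does not depend on $t_1$. The quantity $Z_t$ equals $t_1-t$ plus the mode-$j_0$ travel time from the point of this curve at time $t_1$. Hence $\partial Z_t/\partial t_1$ equals $1-\lambda_{j_1}/\lambda_{j_0}$ on rightward legs and $1-\mu_{j_1}/\mu_{j_0}$ on leftward legs. So $Z_t$ has boundedly many affine pieces, with slopes of modulus at least $\varsigma$.

The joint density of the jump times and modes is at most $(\tau^*)^n$. On each piece, the set $\{|Z_t-z|\le h\}$ has length at most $2h/\varsigma$. For a homogeneous chain the density is exponential, hence monotone, in $t_1$, and the conditional probability of $\theta(L)=l$ depends only on $j_n$. Integration by parts then bounds the oscillatory integral over each piece by $3(\tau^*)^n/(\varsigma|k|)$. Integrating the other jump times and summing over modes and $n$ produces the convergent series $\sum_n(r\tau^*)^nD^{n-1}/(n-1)!$.
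\end{proof}

Under Assumption~\ref{ass}, put $X_t^\eps=(Z_t-D)/\eps$. Computing the distance travelled under the true and the frozen modes, as in~\eqref{eq:Rn}, gives $X_0^\eps=X+O(\eps)$. Since $\varsigma\ge\eps/C$, inequality~\eqref{eq:osc} bounds $\E_j[\e^{\ii\omega X_0^\eps};\mathcal J_0,\theta(L)=l]$ by $C/|\omega|$. Letting $\eps\to0$, the same bound holds for $X$. Both variables vanish outside $\mathcal J_0$, so for all $\omega$,
\begin{equation}\label{eq:unif}
\big|\E_j[\e^{\ii\omega X_0^\eps}-\e^{\ii\omega X};\ \theta(L)=l]\big|\le C\min\{\eps|\omega|,1/|\omega|\}\le C\sqrt\eps .
\end{equation}

\section{Lyapunov analysis with a frequency-dependent functional}\label{sec:lyap}
By a \emph{filter} we mean a real measure $\nu$ on $\mathbb R$ that is the sum of a point mass at $0$ and a $C_c^\infty$ density. We write $\hat\nu(\omega)=\int\e^{\ii\omega\xi}\nu(\dd\xi)$. The controller will use filters $\nu_j$, and the Lyapunov functional will use filters $\pi_j$.

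\begin{lemma}\label{lem:filter}
For every $\Lambda'>\Lambda$ there are filters $\nu_j,\pi_j$ such that $p_j=\hat\pi_j$ is real, $\inf_\omega p_j(\omega)>0$, and
\begin{equation}\label{eq:super}
\E_j\big[p_{\theta(L)}(\omega)|\e^{\ii\omega X}-\hat\nu_j(\omega)|^2\big]\le\Lambda'p_j(\omega)\qquad\text{for all }j,\omega .
\end{equation}
\end{lemma}
\begin{proof}
Choose $N$ with $\Lambda_N<(\Lambda')^N$. By the uniform Lipschitz bound, there is $h>0$ such that $\mathcal S_\omega=\Rc_\omega+h\,\mathrm{Id}$ satisfies $\mathcal S_\omega^N\one\le(\Lambda')^N\one$ for all $\omega$. Define, componentwise,
\[
\tilde p(\omega)=\min_{0\le n<N}(\Lambda')^{-n}\mathcal S_\omega^n\one\ \ge\ \min\{1,h/\Lambda'\}^N\one .
\]
By monotonicity and homogeneity,
\[
\mathcal S_\omega\tilde p\le\Lambda'\min_{1\le n\le N}(\Lambda')^{-n}\mathcal S^n_\omega\one\le\Lambda'\tilde p .
\]
Thus $\Rc_\omega\tilde p\le(\Lambda'-h)\tilde p$. Let $z_j(\omega)$ be the corresponding minimizers in~\eqref{eq:ric}.

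The functions $\tilde p_j$ and $z_j$ are continuous and satisfy $f(-\omega)=\overline{f(\omega)}$. By~\eqref{eq:RL}, they have real limits at infinity. Fourier transforms of $C_c^\infty$ functions are dense in $C_0(\mathbb R)$. Taking real parts of the densities, and also even parts for $\pi_j$, we can therefore approximate $\tilde p_j$ and $z_j$ uniformly by transforms of filters, with $\hat\pi_j$ real. The uniform slack $h\tilde p$ absorbs the approximation error.
\end{proof}

Let $\mathscr H$ be the space of real progressive processes that vanish for $t<0$, with $\hn y^2=\E\int y^2\dd t<\infty$. Below, $\xi$ and $\zeta$ range over a fixed bounded interval. Let $\psi_j(\xi)=L-D+O(\eps)$ be the position from which mode $j$ takes time $D+\eps\xi$ to reach position $L$. Define $s_j(t,\xi)$ by $\psi(t;s_j(t,\xi))=\psi_j(\xi)$. Then $s_j=t-(L-D)+O(\eps)$ is a near-translation in $t$, and $\partial_\xi s_j=\eps(1+O(\eps))$. For $y\in\mathscr H$ set
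\[
Y_t(\xi)=y\big(s_{\theta(t)}(t,\xi)\big)\quad(t\ge0),\qquad Y_t=0\quad(t<0).
\]
This is the emitted value whose $m$th return would occur at $t+D+\eps\xi$ if there were no further jump. It is known at time $t$, and it vanishes for $t<(L-D)/2$. By construction,
\begin{align}
y(R^{-m}(t+D))&=Y_t(X_t^\eps),\label{eq:P1}\\
Y_{t+\eps\zeta}(\xi)&=Y_t(\xi+\zeta)\quad\text{if $\theta$ does not jump between $t$ and $t+\eps\zeta$.}\label{eq:P2}
\end{align}

The controller subtracts a filtered version of $Y_t$ from the returning wave. What remains is
\begin{equation}\label{eq:T}
(\Tc y)(t+D)=\int Y_t(\xi)\,e_t(\dd\xi),\qquad e_t=(\text{unit mass at }X_t^\eps)-\nu_{\theta(t)} .
\end{equation}
By~\eqref{eq:P1} and changes of variables, $\Tc$ maps $\mathscr H$ into itself with norm at most $C$. It moves supports to the right by $L+O(\eps)$.

Put $y_j(t)=1_{\{\theta(t)=j\}}Y_t(0)$. By Plancherel's theorem there are finite positive measures $\mathsf m_j$ with
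\[
\int\e^{\ii\omega\xi}\,\mathsf m_j(\dd\omega)=\E\int y_j(t+\eps\xi)\,y_j(t)\,\dd t .
\]
They record the energy at wavelengths of order $\eps$, in the spirit of Wigner measures~\cite{GMMP}. The Lyapunov functional is
\[
V(y)=\sum_{j=1}^r\int p_j(\omega)\,\mathsf m_j(\dd\omega).
\]

\begin{lemma}\label{lem:lyap}
For small $\eps$ and all $y\in\mathscr H$,
\[
C^{-1}\hn y^2\le V(y)\le C\hn y^2,\qquad V(\Tc y)\le(\Lambda'+C\sqrt\eps)\,V(y).
\]
\end{lemma}
\begin{proof}
For processes, $\simeq$ means equality up to $O(\sqrt\eps)\hn y$ in $L^2(\dd t\,\dd\PP)$. For numbers, it means equality up to $O(\sqrt\eps)\hn y^2$. We use two estimates.

\emph{(a) Jumps near a prescribed future time are negligible.} Let $\mathcal N(t)$ be the event that a jump occurs within $C\eps$ of $t$. Since $L>D$, we have $\PP(\mathcal N(s+L-D)\mid\F_s)=O(\eps)$. Hence $1_{\mathcal N(s+L-D)}y(s)\simeq0$. A pathwise substitution, with a larger $C$, then gives $1_{\mathcal N(t)}y(\Phi(t))\simeq0$ for every near-translation $\Phi(t)=t-(L-D)+O(\eps)$.

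\emph{(b) Filters are insensitive to small dilations.} Write $(\pi_l\star y)(s)=\int y(s+\eps\zeta)\pi_l(\dd\zeta)$. If $\Psi(0)=s$ and $\Psi'=\eps(1+O(\eps))$, then
\[
\Big|\int y(\Psi(\zeta))\,\pi_l(\dd\zeta)-(\pi_l\star y)(s)\Big|\le C\int_{|s'-s|\le C\eps}|y(s')|\,\dd s' .
\]
Indeed, the point masses contribute equally. If $\varphi$ is the smooth density, the kernels $\varphi(\Psi^{-1}s')/\Psi'(\Psi^{-1}s')$ and $\varphi((s'-s)/\eps)/\eps$ differ by $O(1)$. By Young's inequality, the right-hand side has $L^2(\dd s)$ norm $O(\eps)\norm y_{L^2}$.

\emph{Step 1: a second form of $V$.} By~\eqref{eq:P2} and (a), $1_{\{\theta(t)=j\}}Y_t(\xi)\simeq y_j(t+\eps\xi)$. Hence, uniformly in $\xi$ and $\xi'$,
\begin{equation}\label{eq:corr}
\E\int1_{\{\theta(t)=j\}}Y_t(\xi)Y_t(\xi')\,\dd t\simeq\int\e^{\ii\omega(\xi'-\xi)}\,\mathsf m_j(\dd\omega).
\end{equation}
Take $\xi=\xi'=0$ and substitute $s=s_j(t,0)$. By (a), we may replace $\theta(t)$ by $\theta(s+L-D)$. Summing over $j$ gives $\sum_j\mathsf m_j(\mathbb R)\simeq\hn y^2$, which proves the norm equivalence.

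Next take $\xi=0$ and integrate~\eqref{eq:corr} against $\pi_j(\dd\xi')$. Apply (b) with $\Psi=s_j(t,\cdot)$, and then make the same substitution and replacement. This gives
\begin{equation}\label{eq:alt}
V(y)\simeq\E\int y(s)\,(\pi_{\theta(s+L-D)}\star y)(s)\,\dd s .
\end{equation}

\emph{Step 2: filtering the remainder.} We claim that, for each $l$,
\begin{equation}\label{eq:filt}
(\pi_l\star\Tc y)(t+D)\simeq\iint Y_t(\xi+\zeta)\,\pi_l(\dd\zeta)\,e_t(\dd\xi).
\end{equation}
For the unit mass in $e_t$, apply (b) to $\Psi(\zeta)=R^{-m}(t+D+\eps\zeta)$ and to $\Psi(\zeta)=s_{\theta(t)}(t,X^\eps_t+\zeta)$. At $\zeta=0$ both equal $R^{-m}(t+D)$, which is a near-translation in $t$. For the part $\nu_{\theta(t)}$, the two sides coincide outside $\mathcal N(t)$ by~\eqref{eq:P2}, and (a) controls them on $\mathcal N(t)$.

\emph{Step 3: conditioning.} Apply~\eqref{eq:alt} to $\Tc y$ with $s=t+D$, and insert~\eqref{eq:T} and~\eqref{eq:filt}:
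\[
V(\Tc y)\simeq\E\int\!\iiint Y_t(\xi)Y_t(\xi'+\zeta)\,\pi_{\theta(t+L)}(\dd\zeta)\,e_t(\dd\xi)\,e_t(\dd\xi')\,\dd t .
\]
The function $Y_t(\cdot)$ is $\F_t$-measurable, while $e_t$ and $\theta(t+L)$ depend only on the path from time $t$ on. On $\{\theta(t)=j\}$, the Markov property thus replaces the product measure by $\E_j[\pi_{\theta(L)}\otimes e_0\otimes e_0]$. This measure is deterministic, independent of $t$, and has bounded support and total variation. Integrating~\eqref{eq:corr} against it yields
\[
V(\Tc y)\simeq\sum_j\int\E_j\big[p_{\theta(L)}(\omega)|\e^{\ii\omega X_0^\eps}-\hat\nu_j(\omega)|^2\big]\,\mathsf m_j(\dd\omega).
\]
By~\eqref{eq:unif}, we may replace $X_0^\eps$ by $X$. Inequality~\eqref{eq:super} and the norm equivalence then give the second claim.
\end{proof}

\begin{theorem}\label{thm:suff}
Let Assumption~\ref{ass} hold and let $D>0$. If $|g|<g_c$, the family is robustly mean-square stabilizable with every rate $0<\kappa<(2/T)\ln(g_c/|g|)$, where the bound is $+\infty$ for $g=0$. If $|g|<1$, it is also robustly pathwise stabilizable with some positive rate.
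\end{theorem}
\begin{proof}
Choose $\kappa'>\kappa$ and $\Lambda'>\Lambda$ with $g^{2m}\Lambda'<\e^{-\kappa'L}$, and take the filters of Lemma~\ref{lem:filter}. The state $W^0$ determines $y$ on $[-T,0)$ and, through~\eqref{eq:IJ}, $J$ on $[0,D]$. Call their extensions by zero $y^0$ and $J^0$. Let $Sy=y\circ R^{-1}$ and $f=gSy^0+J^0$. Then $f\in\mathscr H$ is supported in $[0,2L]$, and $\norm f_{L^2}\le C\norm{W^0}$. Define
\begin{equation}\label{eq:control}
\check y=\sum_{n\ge0}(g^m\Tc)^nf,\qquad J(t+D)=-g^m\int\check Y_t(\xi)\,\nu_{\theta(t)}(\dd\xi)\quad(t>0),
\end{equation}
where $\check Y$ is built from $\check y$ as $Y$ is from $y$. The sum is locally finite, and $t\mapsto J(t+D)$ is progressive.

By~\eqref{eq:P1} and~\eqref{eq:T}, $(1-g^mS^m)\check y=gSy^0+J$. The solution of~\eqref{eq:y} for $t\ge0$ is therefore $y=\sum_{k=0}^{m-1}g^kS^k\check y$. The $n$th term of $\check y$ is supported in $[0,2L+n(L+C\eps)]$. By Lemma~\ref{lem:lyap}, for small $\eps$ its squared norm is at most $C\e^{-\kappa'n(L+C\eps)}\norm{W^0}^2$. Consequently,
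\[
\E_j\norm{\tilde\gamma(t)}^2\le C\e^{-\kappa't}\norm{W^0}^2,\qquad\E_j\int_0^\infty J^2\dd t\le C\norm{W^0}^2 .
\]

Apply the input~\eqref{eq:IJ} to the plant on $[0,H]$, where $H>D$. Set $U=0$ on $(H-D,H)$, so that the delay line is empty at time $H$. Lemma~\ref{lem:red} gives
\[
\E_j\norm{W(H)}^2\le(C\e^{-\kappa'H}+o(1))\norm{W^0}^2,
\]
with $C$ independent of $H$. Choosing first $H$ large and then $\eps$ small makes the factor at most $\e^{-\kappa H}$. By~\eqref{eq:energy}, also $\E_j\norm{W(t)}^2\le C_H\norm{W^0}^2$ on $[0,H]$. The control rule is linear in $W^0$. Restarting it at $H,2H,\dots$ and using the Markov property proves the first assertion.

If $|g|<1$, take $J=J^0$. Then $y=\sum_{k\ge0}g^kS^kf$ for $t\ge0$, and $\norm S\le1+C\eps$ on every path. The same restart argument now applies pathwise.
\end{proof}

\section{Lower bounds for causal controllers}\label{sec:lower}
Both lower bounds test the controller on data concentrated along one characteristic, a classical device for wave equations~\cite{Ral}. The first uses the wavelengths at which $\Lambda$ is determined.

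\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<D<T$. The family~\eqref{eq:plant} is robustly mean-square stabilizable if and only if
\[
|\phi_0\varrho_0|<g_c .
\]
In that case, the supremum of the attainable rates is $(2/T)\ln(g_c/|g|)$.
\end{theorem}
\begin{proof}
Here $m=1$ and $L=T$. By Theorem~\ref{thm:suff}, it suffices to show that robust stabilizability with rate $\kappa$ implies $g^2\Lambda\le\e^{-\kappa T}$. We may assume $g\ne0$.

Fix $j$, $\omega$ and $N$, and put $\ell=\sqrt\eps$ and $H=(N+\frac12)T$. By Lemma~\ref{lem:red}, we may choose $W^0$ so that $J=0$ on $[0,D]$ and
\[
y(s)=\ell^{-1/2}\e^{-\ii\omega s/\eps}\,1_{[-\ell,0)}(s),\qquad-T\le s<0 .
\]
Complex data are allowed, because real and imaginary parts can be controlled separately. We have $\norm{W^0}\le C$. Under a stabilizing control, the delay-line part of $\norm W$ bounds the input energy. Lemma~\ref{lem:red} then gives
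\begin{equation}\label{eq:nec}
\E_j\norm J^2_{L^2(0,H)}\le C_N,\qquad\E_j\norm{\tilde\gamma(H)}^2\le C\e^{-\kappa NT}+o(1),
\end{equation}
where $C$ is independent of $j$, $\omega$ and $N$.

For $s\in[-\ell,0)$, iterating~\eqref{eq:y} gives
\[
g^{-N}y(R^Ns)=y(s)+\sum_{n=1}^Ng^{-n}J(R^ns).
\]
Multiply by $\ell^{-1/2}\e^{\ii\omega s/\eps}$ and integrate over $[-\ell,0)$. For small $\eps$ we have $R^N([-\ell,0))\subset(R^{-1}H,H)$, so the left-hand side has modulus at most $C|g|^{-N}\norm{\tilde\gamma(H)}$. The first term on the right gives $1$.

In the $n$th term of the sum, substitute $t=R^ns=s+nT-\eps X_n+O(\eps\ell)$, using~\eqref{eq:Rn}. The Jacobian is $1+O(\eps)$, the phase error is $O(|\omega|\ell)$, and the new interval differs from $[nT-\ell,nT]$ by a set of length $O(\eps)$. By the Cauchy--Schwarz inequality, this term equals
\[
\e^{\ii\omega X_n}h_n+O(\eps^{1/4})\norm J_{L^2(0,H)},\qquad h_n=g^{-n}\ell^{-1/2}\int_{nT-\ell}^{nT}J(t)\,\e^{\ii\omega(t-nT)/\eps}\dd t,
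\]
with an error constant depending on $N$ and $\omega$. Put $z_n=1+\sum_{k=1}^n\e^{\ii\omega X_k}h_k$. Then~\eqref{eq:nec} yields
\begin{equation}\label{eq:zup}
\E_j|z_N|^2\le Cg^{-2N}\e^{-\kappa NT}+o(1).
\end{equation}

Let $t_n=nT-D>(n-1)T$. Both $h_n$ and $z_{n-1}$ are $\F_{t_n}$-measurable. Also $X_n=A_n+X^{(n)}$, where $A_n$ is $\F_{t_n}$-measurable and $X^{(n)}$ is~\eqref{eq:X} evaluated on the path after $t_n$. Thus
\[
|z_n|=\big|z_{n-1}\e^{-\ii\omega X^{(n)}}+h_n\e^{\ii\omega A_n}\big|.
\]
By the Markov property and~\eqref{eq:ric}, for every $p\ge0$,
\[
\E\big[p_{\theta(t_{n+1})}|z_n|^2\mid\F_{t_n}\big]\ge\Rc_\omega(p)_{\theta(t_n)}|z_{n-1}|^2 .
\]
Backward induction from $p=\one$ gives
\[
\E_j|z_N|^2\ge\E_j(\Rc^N_\omega\one)_{\theta(t_1)}\ge\e^{-\tau^*T}(\Rc_\omega^N\one)_j .
\]
Combine this with~\eqref{eq:zup}, let $\eps\to0$, and take the supremum over $j$ and $\omega$. We obtain $\Lambda_N\le Cg^{-2N}\e^{-\kappa NT}$. Taking $N$th roots proves the claim.
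\end{proof}

\begin{remark}
At $\eps=0$, the input $J(t)=-gy(t-T)$, $t>D$, is deterministic and brings the plant to rest in finite time for every $g$. So the critical gain is infinite at $\eps=0$ and equals $g_c$ in the limit $\eps\downarrow0$. At a single frequency, the factor $1-|\chi_j|^2$ is the familiar second-moment limit for a scalar system with a random actuator gain~\cite{AKG,RS}. The content of Theorem~\ref{thm:main} is that these scalar problems, at frequencies $\omega/\eps$, decide the coupled PDE exactly.
\end{remark}

The second bound needs neither small jumps nor uniform constants, and it holds for every delay. Bars and underlines denote maxima and minima over the modes.

\begin{theorem}\label{thm:fixed}
Consider one plant~\eqref{eq:plant} with $D>0$, pairwise distinct $\lambda_j$ and pairwise distinct $\mu_j$. The transition rates may depend on time, with exit rates in $[\tau_*,\tau^*]$. Put
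\[
G=\min_j\frac{\phi_j^2\lambda_j}{\mu_j}\cdot\min_j\frac{\varrho_j^2\mu_j}{\lambda_j},\qquad\vartheta=\min\{\underline\lambda/\bar\lambda,\ \underline\mu/\bar\mu\}.
\]
If $G(1-\e^{-\vartheta\tau_*D})>1$, the plant is not mean-square stabilizable. If it is pathwise stabilizable with rate $\kappa$, then $G\le\e^{-\kappa/\bar\lambda}$.
\end{theorem}
\begin{proof}
Suppose that $G>0$ and that the plant is stabilizable, in either sense, with constants $M,\kappa$. Take $u^0=0$, $v^0=h^{-1/2}1_{[1/2,1/2+h]}$ and an empty delay line. Under a stabilizing control, $\E\norm I^2_{L^2(0,\infty)}$ is bounded independently of $h$. Fix $N$. Let $t_1<\dots<t_N$ be the times at which the reflected characteristic starting leftward from $x=1/2$ hits $x=1$. The other characteristics of the pulse hit it within $\mathcal I_n=[t_n-C_Nh,t_n+C_Nh]$.

\emph{Step 1: growth of the pulse.} Let $\ell_0=1/(4\bar\mu)$. We claim that, for small $h$ and all $t\in[t_N+\ell_0,t_N+2\ell_0]$,
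\begin{equation}\label{eq:tube}
\norm{v(\cdot,t)}\ge G^{N/2}-C_N\sqrt h\,(1+\norm I_{L^2})-C_N\sum_{n=1}^N\norm I_{L^2(\mathcal I_n)} .
\end{equation}
At these times the whole pulse lies in the $v$-component. Integrate~\eqref{eq:plant} along its characteristics. A reflection at $x=0$ multiplies amplitude by $\phi$ and length by $\lambda/\mu$. At $x=1$ the factors are $\varrho$ and $\mu/\lambda$. The transported initial datum therefore has norm at least $G^{N/2}$, and the input contributes the last term.

It remains to bound the couplings. Integrate $\partial_t(v^2)-\mu\partial_x(v^2)=2\sigma^-uv$ over the region on one side of a rightward leg. With~\eqref{eq:energy}, this bounds $\int v^2\dd t$ along the leg by $C_N(1+\norm I_{L^2})^2$. The same holds for $u$ along leftward legs. The couplings thus change the solution by at most $C_N(1+\norm I_{L^2})$ on an interval of length at most $C_Nh$. This proves~\eqref{eq:tube}.

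\emph{Step 2: after a jump, the input misses the pulse.} Fix $d$ and $D'$ with $0<d<\vartheta D'<\vartheta D$. Let $t_n^-$ be the first time at which the characteristic from $x=1/2$ could reach its $n$th hit within time $D'$ at the speeds $\underline\lambda,\underline\mu$. These are nondecreasing stopping times, and $t_n-t_n^-\le D'$.

Whether $t_n^-=0$ is not random. For such $n$, the input vanishes on $\mathcal I_n\subset[0,D]$ when $h$ is small. For the other $n$, we have $t_n-t_n^-\ge\vartheta D'$. Let $t_n^+$ be the first jump after $t_n^-$, and let $\Omega_n=\{t_n^+<t_n^-+d\}$.

Suppose that $\Omega_n$ occurs, that $t+D\in\mathcal I_n$, and that $h$ is small. Then $\mathcal J_t$ occurs. Moreover, $Z_t$ lies within $C_Nh$ of an $\F_t$-measurable number, namely the frozen-mode travel time of our characteristic to its $n$th hit. Since $I(t+D)$ is $\F_t$-measurable,~\eqref{eq:anti} gives
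\begin{equation}\label{eq:miss}
\E\big[1_{\Omega_n}\norm I^2_{L^2(\mathcal I_n)}\big]=\int_0^\infty\E\big[I(t+D)^2\,\PP(\Omega_n,\ t+D\in\mathcal I_n\mid\F_t)\big]\dd t\le C_Nh .
\end{equation}

\emph{Step 3: the probability of missing every time.} Let $p=1-\e^{-\tau_*d}$. By the strong Markov property, $\PP(\Omega_n\mid\F_{t_n^-})\ge p$. Suppose that the earlier events have occurred. If $t_{n-1}^+>t_n^-$, then $t_n^+=t_{n-1}^+$, and $\Omega_n$ occurs as well. The other case, in which the earlier events have occurred and $t_{n-1}^+\le t_n^-$, is an event of $\F_{t_n^-}$. By induction, the intersection of the $\Omega_n$, $n\le N$, has probability at least $p^N$.

This intersection does not depend on $h$. On it, by~\eqref{eq:miss}, the error terms in~\eqref{eq:tube} tend to zero in probability as $h\to0$. So for small $h$, with probability at least $p^N/2$, we have $\norm{W(t)}^2\ge G^N/4$ on an interval of length $\ell_0$ located after $t_N\ge N/\bar\lambda$.

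Integrating the mean-square bound over time gives $M/\kappa\ge\ell_0(Gp)^N/8$ for every $N$. Hence $Gp\le1$, and letting $d\uparrow\vartheta D$ proves the first assertion. A pathwise bound gives $G^N/4\le M\e^{-\kappa N/\bar\lambda}$ for every $N$, which proves the second.
\end{proof}

\begin{remark}\label{rem:final}
Under Assumption~\ref{ass}, $G\to g^2$ and $\vartheta\to1$ as $\eps\to0$. For every $D>0$, Theorems~\ref{thm:suff} and~\ref{thm:fixed} therefore show that robust pathwise stabilization is possible exactly when $|g|<1$. They also show that robust mean-square stabilization is possible for $|g|<g_c$, whereas for
\[
|g|>g_1:=(1-\e^{-\tau_*D})^{-1/2}
\]
no plant with sufficiently small $\eps>0$ is mean-square stabilizable at all. The mean-square range thus always extends beyond gain one, but only by an amount that is exponentially small in $D$.
\end{remark}

\section{Examples}\label{sec:example}
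Consider the two-mode chain of Proposition~\ref{prop:two} with $D<T$. The table lists rounded values of $g_c$ and $g_1$. Its middle row is the value obtained from $\omega\to\infty$ alone.
\begin{center}
\begin{tabular}{c|cccc}
$q=\tau D$ & $0.01$ & $0.1$ & $0.5$ & $1$\\\hline
$g_c$ & $6.45$ & $2.16$ & $1.20$ & $1.05$\\
$(1-\e^{-2q})^{-1/2}$ & $7.11$ & $2.35$ & $1.26$ & $1.08$\\
$g_1$ & $10.0$ & $3.24$ & $1.59$ & $1.26$
\end{tabular}
\end{center}
By~\eqref{eq:two}, the first row is always strictly below the second. The hardest waves to cancel therefore have length comparable to $\eps$, and an analysis at infinite frequency would overestimate the threshold. For rare jumps, $\Lambda=2q(1-\min_{x>0}\sin x/x)+O(q^2)$, so $g_c\approx0.641/\sqrt{\tau D}$.

The simulation in~\cite{ZCYL} uses $\lambda_j=\mu_j=\phi_j\in\{0.85,1,1.15\}$, $D=3$, and time-dependent exit rates of at least $20$. Add a constant reflection $\varrho$ to that plant. Then $G=(0.85\varrho)^2$ and $\vartheta\tau_*D>44$. By Theorem~\ref{thm:fixed}, no causal controller achieves mean-square exponential stability once $|\varrho|\ge1.18$.

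\section{Conclusion}\label{sec:conclusion}
Robustness of delay-compensated hyperbolic systems to small Markov jumps survives only a limited reflection at the actuator. Under Assumption~\ref{ass}, and for delays below one round trip, the limit in mean square is the gain $g_c$ in~\eqref{eq:gc}. Every smaller gain is handled by a mode-dependent predictor that filters the returning wave on the scale of the timing error. Two questions are left open. For $D\ge T$, our sufficient and necessary bounds $g_c$ and $g_1$ need not coincide. For $g_c\le|g|\le g_1$, we have not decided whether individual plants can be stabilized with constants that degenerate as $\eps\to0$.

\end{document}
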